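# Learning Measurement Models from Three Principal Components

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral methods for measurement models estimate a subspace with one dimension per latent variable, and treat unequal noise variances as a bias to be removed. We ask how many eigenvectors of the uncorrected covariance matrix are really needed. The answer is three, whatever the number of latent variables and however dense their causal graph. For all edge weights giving a connected latent covariance, and almost all noise variances, three observed variables belong to one cluster exactly when the reciprocals of their entries in any three eigenvectors form a singular matrix. No incoherence or signal strength condition is required. In contrast, two leading eigenpairs above the noise level reveal one bit of the clustering per variable. If observed variables have up to $d$ latent parents, then $d+2$ eigenpairs determine all loadings and noise variances, and $d+1$ can fail. For random loadings and variances, we prove exact recovery of the graph with a sample size polynomial in the dimension, the conditioning of the latent covariance, and the inverse of the smallest eigenvector entry.**

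***Index Terms*—measurement models, latent variables, principal components, heteroskedastic noise, identifiability.**

## I. Introduction

A measurement model specifies which latent variables act on which observed ones. Learning it is usually the first stage of causal discovery among latent variables [1], [2].

Existing methods use either the whole covariance matrix or a subspace whose dimension is the number $r$ of latent variables. Tetrad tests [1], [3] and the parallel-row criterion of Bing, Bunea and Wegkamp [4] are of the first kind. Dong, Tenenhaus, Le Brusquet and El Korso [5] proposed a method of the second kind. They showed that, under equal noise variances, the $r$ leading eigenvectors place each cluster of observed variables on its own line. Unequal variances destroy this picture. In that case they first correct the covariance matrix by heteroskedastic PCA [6], whose guarantees, like those of its refinement [7], require incoherence. They must also search for $r$. The classical comparisons of components with factors concentrate on variances that are equal [8] or have a small spread relative to the signal [9].

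This raises a question: *where do the rows of the uncorrected eigenvectors go under unequal variances, and how many eigenvectors does it take to read off the clusters?*

We show that, after entrywise inversion, each line becomes a plane, and that three eigenvectors suffice to separate these planes. The number of eigenvectors thus drops from $r$ to three, with no rank selection, correction step or incoherence condition. Unequal variances are in fact helpful: with equal variances, even $r-1$ leading eigenpairs can fail. We then find the sharp number of eigenpairs for models with cross-loadings, which [5] excludes, and give a finite-sample guarantee.

Two ingredients have precedents. The eigenvector formula (3) below is classical for one factor [10]. Emmrich [11] observed that a large Galois group forces the minors of an eigenvector matrix to be nonzero, and our Lemma 2 adapts his argument. Related results concern random tridiagonal matrices [12] and the nonvanishing of eigenvector entries under a generic diagonal [13].

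## II. Background

We write $[\![m]\!]=\{1,\dots,m\}$, $e_i$ for a coordinate vector, $B_i$ for the $i$-th row of $B$, and $\circ$ for the entrywise product. The graph of a symmetric matrix has an edge for each nonzero off-diagonal entry. "Almost every" refers to Lebesgue measure.

### A. Problem Setting

We use the linear latent variable causal model (LVCM) of [5]. It has $r$ latent variables $\mathbf L=C^{\mathrm T}\mathbf L+N_L$ and $m$ observed variables $\mathbf X=B\mathbf L+N_X$. The matrix $C$ is supported on a DAG, and the noise terms are independent centered Gaussians with positive variances. The covariance of $\mathbf X$ is

$$\Sigma=\Sigma_\star+\Omega,\qquad \Sigma_\star=B\Sigma_LB^{\mathrm T},\qquad \Omega=\mathrm{Diag}(\omega_1,\dots,\omega_m). \tag{1}$$

Any positive definite matrix can occur as the latent covariance $\Sigma_L$. The support of $B$ is denoted $G(B)$. An observed variable with exactly one parent is *pure*, and its loading is written $b_i$. The *cluster* $\mathcal C(\ell)$ is the set of pure children of $L_\ell$.

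**Assumption 1.** Every observed variable has between one and $d$ parents, and every cluster has at least three elements. No three rows of $B$ belonging to impure variables are mutually proportional.

For $d=1$ this is the 1-factor assumption of [1], [5].

**Assumption 2.** The graph of $\Sigma_L$ is connected.

Some such condition is needed, since an eigenvector of a block-diagonal matrix with simple spectrum sees only one block.

We are given $k$ eigenpairs: $\Sigma U=US$, where $U\in\mathbb R^{m\times k}$ has orthonormal columns and $S=\mathrm{Diag}(s_1,\dots,s_k)$. They need not be the leading ones. Put $Z=\Sigma_LB^{\mathrm T}U$, and let $u_i,z_\ell\in\mathbb R^k$ be the rows of $U$ and $Z$, written as columns. By (1),

$$(S-\omega_iI)\,u_i=\sum_{\ell}B_{i\ell}\,z_\ell . \tag{2}$$

**Definition 1.** A *competitor* is an LVCM that satisfies Assumption 1, has at most $r$ latent variables, and has $(U,S)$ among its eigenpairs. We say that $(U,S)$ *determines the measurement model* if every competitor has the same $r$, the same $\Omega$, and the same $B$ up to permuting and scaling columns.

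The bound on the number of latent variables expresses minimality. Our algorithm does not need to know $r$.

## III. Proposed Method

### A. Clustering via Reciprocal Planes

For $i\in\mathcal C(\ell)$, equation (2) gives, whenever $Z_{\ell a}\neq0$,

$$\frac1{U_{ia}}=\frac{s_a-\omega_i}{b_i\,Z_{\ell a}}. \tag{3}$$

The entrywise reciprocals of the rows of a cluster therefore lie in the span of $(1/Z_{\ell a})_a$ and $(s_a/Z_{\ell a})_a$. For three eigenvectors and a triple $T=\{i,j,h\}$, define

$$\Delta_T=\det\,[\,u_j\circ u_h,\;u_h\circ u_i,\;u_i\circ u_j\,].$$

This is the determinant of the three reciprocal rows with denominators cleared. It is easy to see that it vanishes inside a cluster. The substance of the next theorem is that no choice of edge weights forces it to vanish anywhere else. All proofs are in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, with any $d$.*

*(i) For every $\omega$, any eigenvectors, and any $i,j,h$ in one cluster,*

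$$b_i(\omega_j-\omega_h)\,u_j\circ u_h+b_j(\omega_h-\omega_i)\,u_h\circ u_i+b_h(\omega_i-\omega_j)\,u_i\circ u_j=0. \tag{4}$$

*(ii) Fix any $B$ and $\Sigma_L$ that also satisfy Assumption 2. For almost every $\omega$ and any three eigenvectors of $\Sigma$, we have $\Delta_T=0$ if and only if $T$ is contained in a cluster.*

Three eigenvectors thus yield $r$ and all clusters, even without their eigenvalues. For $d=1$ this is all of $G(B)$. The conclusion holds even for the last three eigenvectors, which PCA discards as noise.

**Remark 1.** *"Almost every" cannot be dropped. Take $d=1$, $r\ge4$, three children per latent variable, unit loadings, $\Omega=I$, and*

$$\Sigma_L=I+\mathbf 1\mathbf 1^{\mathrm T}-\tfrac14(e_1-e_2)(e_1-e_2)^{\mathrm T}.$$

*The smallest eigenvalue of $\Sigma_L$ is simple, with eigenvector $e_1-e_2$. Hence the $r-1$ leading eigenvectors of $\Sigma$ are constant on $\mathcal C(1)\cup\mathcal C(2)$, and exchanging two variables between these clusters leaves them unchanged. They are also the leading eigenvectors of $\Sigma_\star$. So for these edge weights and almost every $\omega$, three uncorrected eigenvectors reveal the clusters while $r-1$ perfectly corrected ones do not.*

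The information in two eigenpairs can be described exactly.

**Theorem 2.** *Let Assumption 1 hold with $d=1$, and let $(U,S)$ be the two leading eigenpairs. Suppose that $s_1>s_2>\max_i\omega_i$ and that $U$ has no zero entry. For a partition of $[\![m]\!]$ into blocks of size at least three, the following are equivalent:*

*(a) It is the clustering of an LVCM with $d=1$, the same two leading eigenpairs, and noise variances below $s_2$.*

*(b) The sign of $U_{i1}U_{i2}$ is constant on each block.*

If $r\ge3$, two clusters share a sign. Their members can then be exchanged freely without affecting the two leading eigenpairs.

### B. Algorithm

Once the clusters are known, two pure children give $z_\ell$ up to scale. Equation (2) then becomes a sparse regression in $\mathbb R^k$.

**Algorithm 1** Learning from $d+2$ eigenpairs

**Input:** $k=d+2$ eigenpairs $(U,S)$ and a threshold $\tau\ge0$.

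1. **Clusters:** using the first three columns of $U$, accept each triple with $|\Delta_T|\le\tau$. Merge overlapping accepted triples into clusters.
2. **Latent directions:** in each cluster $\ell$, pick two members $i,j$. Regress $Su_i$ on $u_i,u_j,Su_j$ by least squares. With $w$ the coefficient of $u_i$, set $\tilde z_\ell=(S-wI)u_i$.
3. **Parents:** for each $i$, take as its parents a smallest set $P$, with $|P|\le d$, such that $\sigma_{\min}[\,u_i,Su_i,(\tilde z_\ell)_{\ell\in P}\,]\le\tau$.
4. **Weights:** regress $Su_i$ on $u_i$ and $(\tilde z_\ell)_{\ell\in P}$. Output the coefficients as $\omega_i$ and $(B_{i\ell})_{\ell\in P}$.

For fixed $d$, this takes $O(m^3+mr^d)$ operations on matrices of constant size.

**Theorem 3.** *(i) Fix any $B$ and $\Sigma_L$ satisfying Assumptions 1 and 2, with $d+2\le m$. For almost every $\omega$, any $d+2$ eigenpairs determine the measurement model, and Algorithm 1 with $\tau=0$ returns it.*

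*(ii) For every $d\ge1$, there are a graph $G(B)$ and a nonempty open set of parameters satisfying both assumptions for which the $d+1$ leading eigenpairs do not determine the measurement model.*

Theorem 3 places no sparsity condition on the latent DAG. When that DAG is sparse too, the discarded eigenpairs carry no further information.

**Corollary 1.** *In Theorem 3(i), suppose that every latent variable has at most $d$ parents. For almost every $\omega$, every competitor with the same property has covariance $\Sigma$.*

## IV. Finite-Sample Analysis

An almost-everywhere statement leaves open whether the nonzero test statistics are exponentially small in $m$. We bound them from below for the parameter distributions used in the heteroskedastic experiments of [5].

**Theorem 4.** *Fix a graph $G(B)$ in which every observed variable has between one and $d$ parents and every cluster has at least $d+2$ elements. Fix any $\Sigma_L$ with spectrum in $[1/\kappa,\kappa]$. Draw, all independently, the nonzero loadings uniformly from $[-2,-\frac12]\cup[\frac12,2]$ and the $\omega_i$ uniformly from $[1,3]$. Let $U$ contain the $d+2$ leading eigenvectors of $\Sigma$.*

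*There are constants $c_1,c_2$, depending only on $d$, with the following property. For $\eta,\delta\in(0,1)$, put $\Lambda=m\kappa/(\eta\delta)$. Run Algorithm 1 with $\tau=\Lambda^{-c_1}$ on the leading eigenpairs of the sample covariance of $N\ge\Lambda^{c_2}$ independent observations. Then*

$$\mathbb P\Big(\min_{i,a}|U_{ia}|\ge\eta\ \text{ and the output graph is not } G(B)\text{ up to relabeling}\Big)\le\delta .$$

For $d=1$, the condition on the graph is again the 1-factor assumption. The exponents do not depend on $r$, but they are large and we have not optimized them. The smallest eigenvector entry can also be tiny, for instance when $\Sigma$ is nearly block diagonal. We therefore claim no gain in sample size over methods such as [4] that use the whole matrix. The gain is in how few eigenpairs are needed.

## V. Conclusion

Under generic unequal noise variances, the number of eigenpairs needed to learn a measurement model is set by the number of parents per observed variable, and not by the number of latent variables. Three give the clusters, $d+2$ give all loadings, and both counts are sharp. The best sample size achievable with a given number of eigenpairs remains open.

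## Appendix A

We first prove three lemmas. In the first two, $A$ is a real symmetric $n\times n$ matrix with connected graph, and $p(s)=\det(sI-A-\mathrm{Diag}(\omega))$. Lemma 1 is elementary, and we claim no novelty for it.

**Lemma 1.** *Over $\mathbb R(\omega_1,\dots,\omega_n)$, the polynomial $p$ is separable and its Galois group is the full symmetric group.*

*Proof.* The polynomial $\det(\mathrm{Diag}(x)-A)$ has degree one in each variable, so a nontrivial factorization would split the variables into two groups. Take an edge $\{i,j\}$ between the groups. The coefficient of $\prod_{h\ne i,j}x_h$ is $(x_i-A_{ii})(x_j-A_{jj})-A_{ij}^2$. This is not a polynomial in $x_i$ times a polynomial in $x_j$, a contradiction. Substituting $x_i=s-\omega_i$ and using Gauss's lemma shows that $p$ is irreducible. It is therefore separable, with a transitive Galois group.

We now use induction on $n$. Label the vertices so that deleting vertex $n$ leaves a connected graph, and let $p_0$ be the corresponding polynomial of degree $n-1$. Then $p=(s-\omega_n)p_0+p_1$, with $p_1$ free of $\omega_n$. For $t=1/\omega_n$,

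$$-tp=p_0-t(sp_0+p_1).$$

Let $\mathbb F$ be the splitting field of $p_0$ over $\mathbb R(\omega_1,\dots,\omega_{n-1})$. By Hensel's lemma, each root of $p_0$ lifts uniquely to a root of $p$ in $\mathbb F[[t]]$. The remaining root then lies in $\mathbb F((t))$. The Galois group of $p_0$ acts on $\mathbb F((t))$ coefficientwise and fixes $\mathbb R(\omega)$. By induction, it realizes every permutation of the $n-1$ lifts. A transitive group containing all these permutations is the symmetric group. □

**Lemma 2.** *(a) Let $f_1,\dots,f_k\in\mathbb R[\omega,s]$ have degree less than $n$ in $s$. Suppose they are linearly independent polynomials in $s$ for some $\omega\in\mathbb R^n$. Then, for almost every $\omega$, the roots of $p$ are simple, and $\det[f_j(\omega,s_a)]_{a,j}\neq0$ for any $k$ distinct roots $s_a$.*

*(b) Fix a subspace $W\subseteq\mathbb R^n$ with $\dim W\le k$. For almost every $\omega$ and any matrix $U$ of $k$ orthonormal eigenvectors of $A+\mathrm{Diag}(\omega)$, the map $U^{\mathrm T}$ is injective on $W$.*

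*Proof.* (a) In the splitting field of $p$, the $n\times k$ matrix $[f_j(s_a)]$ is an invertible Vandermonde matrix times a coefficient matrix of rank $k$. So one of its maximal minors is nonzero. By Lemma 1 the maximal minors are conjugate up to sign, so all are nonzero. The product of their squares is symmetric in the roots, and is therefore a nonzero polynomial in $\omega$. Exclude its zeros and those of the discriminant.

(b) Let $Q(s)=\mathrm{adj}(sI-A-\mathrm{Diag}(\omega))$. At a simple eigenvalue $s_a$ with unit eigenvector $v_a$,

$$Q(s_a)=p'(s_a)\,v_av_a^{\mathrm T}. \tag{5}$$

Applying (a) to $Q_{11}$ shows that, for almost every $\omega$, every $v_a$ has a nonzero first entry. Let $(x_j)$ be a basis of $W$. The polynomials $e_1^{\mathrm T}Q(s)x_j$ take the values $p'(s_a)(v_a)_1\,v_a^{\mathrm T}x_j$. They are independent because the $v_a$ form a basis. By (a), all maximal minors of $[v_a^{\mathrm T}x_j]$ are nonzero. □

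**Lemma 3.** *Let $U$ have $k$ orthonormal columns. Suppose $US-\Omega'U=B'Z'$, where $S,\Omega'$ are diagonal and $0<\omega_i'<\min_as_a$ for all $i$. Then, for some $\Sigma_L'\succ0$, the $k$ leading eigenpairs of $\Sigma'=B'\Sigma_L'B'^{\mathrm T}+\Omega'$ are $(U,S)$.*

*Proof.* Put $F=B'^{\mathrm T}U$ and $W=F^{\mathrm T}Z'=S-U^{\mathrm T}\Omega'U\succ0$. Let $\Pi$ be the orthogonal projector onto $\ker F^{\mathrm T}$, and set

$$\Sigma_L'=Z'W^{-1}Z'^{\mathrm T}+\epsilon\Pi .$$

Then $\Sigma_L'F=Z'$, so $\Sigma'U=US$. For $\epsilon>0$, a null vector of $\Sigma_L'$ has the form $Fy$ with $Wy=0$, so $\Sigma'_L\succ0$. At $\epsilon=0$ the matrix $\Sigma_L'$ has rank $k$. By Weyl's inequality, $\Sigma'$ then has at most $k$ eigenvalues above $\max_i\omega_i'$. Hence $(U,S)$ are the leading eigenpairs for small $\epsilon>0$. □

*Proof of Theorem 1.* (i) Fix a column $a$ and put $v_i=U_{ia}/b_i$ for $i\in\mathcal C(\ell)$. By (2), $(s_a-\omega_i)v_i=Z_{\ell a}$. Hence $(\omega_j-\omega_h)v_jv_h=Z_{\ell a}(v_j-v_h)$. Sum cyclically and multiply by $b_ib_jb_h$.

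(ii) If $T$ lies in a cluster and the $\omega_i$ are distinct, (4) gives $\Delta_T=0$. Now let $T=\{1,2,3\}$ lie in no cluster, and let $R$ be its complement.

The set $R$ contains a pure child of every latent variable, so $B_R$ has full column rank. These children are connected in the graph of $\Sigma$ by Assumption 2. Every other variable $i$ is adjacent to one of them, since $\Sigma_LB_i^{\mathrm T}\ne0$. Thus $\Sigma$ and $\Sigma_{RR}$ both have connected graphs.

Let $Q(s)=\mathrm{adj}(sI-\Sigma)$. By (5) and Lemma 2(a), it suffices to find one $\omega$ for which $Q_{23},Q_{13},Q_{12}$ are linearly independent.

For $i\in T$, the vector $\Sigma_{Ri}=B_R\Sigma_LB_i^{\mathrm T}$ is nonzero. By Lemma 2, we can fix $\omega_R$ so that $\Sigma_{RR}$ has simple eigenpairs $(\mu_t,v_t)$ and all the numbers $w_{it}=v_t^{\mathrm T}\Sigma_{Ri}$ are nonzero. Define

$$F(s)=(\Sigma_\star)_{TT}+\Sigma_{TR}(sI-\Sigma_{RR})^{-1}\Sigma_{RT}.$$

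For $\{i,j,h\}=T$, put

$$x_i=F_{jh},\qquad y_i=(s-F_{ii})\,x_i+x_jx_h .$$

These rational functions of $s$ do not involve $\omega_T$. The residue of $x_i$ at $\mu_t$ is $w_{jt}w_{ht}$, so $x_i\neq0$. The Schur complement formula gives

$$Q_{jh}=\det(sI-\Sigma_{RR})\,(y_i-\omega_ix_i).$$

Suppose these three functions are dependent over $\mathbb R$ for every $\omega_T$. Their exterior product is affine in each $\omega_i$, so all its coefficients vanish. That is, every triple obtained by choosing $x_i$ or $y_i$ for each $i$ is dependent.

Let $\deg$ denote the order of growth at infinity. All entries of $F$ have degree at most zero. Relabel so that $x_1$ has the largest degree among the $x_i$. Then $\deg y_1=\deg x_1+1$, so $y_1\notin\mathrm{span}(x_2,x_3)$. We use three of the dependent triples.

- The triple $(y_1,x_2,x_3)$ gives $x_3=cx_2$ with $c\ne0$. Hence $y_2=(s-F_{22}+cx_1)x_2$ has degree $\deg x_2+1$, and $y_2,x_3$ are independent.
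- The triple $(y_1,y_2,x_3)$ gives $y_1\in\mathrm{span}(y_2,x_2)$, so $\deg x_1\le\deg x_2$.
- The triple $(x_1,y_2,x_3)$ gives $x_1\in\mathrm{span}(y_2,x_2)$. By comparing degrees, $x_1$ is a multiple of $x_2$.

So $x_1,x_2,x_3$ are proportional. Taking residues shows that the ratios $w_{it}/w_{jt}$ do not depend on $t$. The three vectors $\Sigma_{Ri}$ are therefore proportional, and so are $B_1,B_2,B_3$. By Assumption 1, $T$ lies in a cluster, a contradiction. □

*Proof of Theorem 2.* Assume (a), and mark the parameters of that model with primes. By (2), on its cluster $\ell$,

$$U_{i1}U_{i2}=\frac{b_i'^2\,Z'_{\ell1}Z'_{\ell2}}{(s_1-\omega_i')(s_2-\omega_i')},$$

which has constant sign.

Assume (b). For each block, choose $\theta$ with the sign of that block and with $|\theta|>(s_1/s_2)\max_i|U_{i1}/U_{i2}|$. The ratio $(s_1-w)/(s_2-w)$ increases from $s_1/s_2$ to infinity on $(0,s_2)$. So each $i$ in the block has an $\omega_i'\in(0,s_2)$ with

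$$(s_1-\omega_i')U_{i1}=\theta\,(s_2-\omega_i')U_{i2}.$$

Set $b_i'=(s_2-\omega_i')U_{i2}$, give the block the row $(\theta,1)$ in $Z'$, and apply Lemma 3. □

*Proof of Theorem 3.* (i) For almost every $\omega$, Theorem 1(ii) holds and the spectrum is simple. By Lemma 2(b), we may also assume that all $2\times2$ minors of $U$ are nonzero and that $U^{\mathrm T}$ is injective on the finitely many subspaces

$$\mathrm{span}(e_i,e_j,\Sigma e_j),\qquad \mathrm{span}\big(e_i,\Sigma e_i,(B\Sigma_Le_\ell)_{\ell\in P}\big),\quad |P|\le d. \tag{6}$$

These subspaces do not depend on $\omega$. Note that $U^{\mathrm T}$ sends $e_i$, $\Sigma e_i$ and $B\Sigma_Le_\ell$ to $u_i$, $Su_i$ and $z_\ell$.

Every nonzero vector in the column space of $B$ has at least three nonzero entries. Hence the first family in (6) is independent for $i\ne j$. The second is dependent exactly when $P$ contains all parents of $i$, and is always independent once $\Sigma e_i$ is removed.

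Step 1 is correct by Theorem 1. In step 2, we have $(S-\omega_iI)u_i=(b_i/b_j)(S-\omega_jI)u_j$, and the regressors are independent. So $w=\omega_i$ and $\tilde z_\ell=b_iz_\ell$. Steps 3 and 4 are correct by (2) and the properties of the second family.

Now take a competitor, and three pure children of one of its latent variables. If two of them had equal noise variances, then by (2) their rows of $U$ would be proportional on at least $k-1\ge2$ coordinates, which is excluded. So (4), applied to the competitor, gives $\Delta_T=0$, and the triple lies in a true cluster $\ell$. By uniqueness of the regression in step 2, the corresponding row of $Z'$ is a nonzero multiple of $z_\ell$.

Thus $Z'=MZ$, where $M$ has one nonzero entry per row, and the rows of $B'M$ have at most $d$ nonzero entries. Subtracting the two versions of (2) and using injectivity on (6) gives

$$(\omega_i-\omega_i')e_i+B\Sigma_L(B-B'M)_i^{\mathrm T}=0 .$$

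Hence $\Omega'=\Omega$ and $B'M=B$. Since $B$ has rank $r$ and $M$ has at most $r$ rows, $M$ is a scaled permutation matrix.

(ii) For $d=1$, use Theorem 2 with $r=3$. Its hypotheses hold on an open set around a model with large $\Sigma_L$ and generic $\omega$.

For $d\ge2$, start from a model with $r=d+1$ and only pure variables, in which $L_1$ has a fourth child $i$. Take $\Sigma_L$ connected and large enough that $s_{d+1}>\max_j\omega_j$, and take $\omega$ generic. Let $P'=\{1,\dots,d-1,d+1\}$. For the $d+1$ leading eigenpairs, Lemma 2(b) shows that $u_i$ and $(z_\ell)_{\ell\in P'}$ form a basis of $\mathbb R^{d+1}$. In this basis, $Su_i=\omega_iu_i+b_iz_1$.

Consider any nearby model in which row $i$ has support $\{1,\dots,d\}$ and the other rows keep their supports. By continuity,

$$Su_i=wu_i+\sum_{\ell\in P'}x_\ell z_\ell,\qquad 0<w<s_{d+1},\quad x_1\neq0 .$$

Replace $(\omega_i,B_i)$ by $(w,x)$, keep $Z$, and apply Lemma 3. This gives a competitor in which $L_d$ is not a parent of $i$. □

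*Proof of Corollary 1.* By Theorem 3, after relabeling and rescaling we have $B'=B$, $\Omega'=\Omega$ and $Z'=Z$. For $V\subseteq[\![r]\!]$, let $K^V$ be the inverse of $(\Sigma_L)_{VV}$ padded with zeros, and define $K'^V$ likewise. For $V=[\![r]\!]$ we have $K^VZ=B^{\mathrm T}U=K'^VZ$.

Suppose $K^VZ=K'^VZ$ for an initial segment $V$ of a topological order of the competitor, and let $\ell$ be its last element. The column $K'^Ve_\ell$ is supported on $\ell$ and its parents in the competitor. So $(K^V-K'^V)e_\ell$ lies in the span of $K^Ve_\ell$ and at most $d+1$ coordinate vectors. There are finitely many such spans, and by Lemma 2(b) the map $Z^{\mathrm T}=U^{\mathrm T}B\Sigma_L$ is injective on all of them for almost every $\omega$. Hence $K^Ve_\ell=K'^Ve_\ell$.

The identity $K^{V\setminus\ell}=K^V-K^Ve_\ell e_\ell^{\mathrm T}K^V/K^V_{\ell\ell}$ now removes the same rank-one term from both matrices. Iterating until $V$ is empty gives $\Sigma_L^{-1}=\Sigma_L'^{-1}$. □

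*Proof of Theorem 4.* We use two published estimates.

- Minami's estimate, in the general form of [14]: let $A$ be a real symmetric $m\times m$ matrix and let the $\omega_i$ be i.i.d. with density at most $\rho$. An interval of length $\epsilon$ contains two or more eigenvalues of $A+\mathrm{Diag}(\omega)$ with probability at most $(\pi\rho m\epsilon)^2$.
- A consequence of the Carbery–Wright inequality [15]: let $f$ be a nonzero integer polynomial of degree at most $D$ in $q$ variables, and let $t\ge1$. The set $\{|f|\le\epsilon\}$ occupies at most a fraction $c_{q,D}\,\epsilon^{1/D}$ of $[-t,t]^q$.

Let $k=d+2$. Implied constants depend only on $d$. Call a quantity *bounded* if its absolute value is at most $\Lambda^{O(1)}$, and *non-negligible* if its absolute value is at least $\Lambda^{-O(1)}$.

*Step 1: a good event.* The norms of $\Sigma$ and $Z$ are bounded. Cover the possible range of the spectrum by short overlapping intervals and apply Minami's estimate. Outside probability $\delta/8$, all eigenvalue gaps and all differences $\omega_i-\omega_j$ are non-negligible.

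For $j\ne i$, the eigenvalue $s_a$ is nondecreasing in $\omega_j$, with derivative $U_{ja}^2$ where it is simple. Hence

$$\mathbb P\big(|s_a-\omega_i|\le\epsilon,\ |U_{ja}|\ge\eta\big)\le\epsilon/\eta^2 .$$

Removing probability at most $\delta/4$ from $\{\min|U_{ia}|\ge\eta\}$ therefore leaves an event $E$ on which all gaps, all $\omega_i-\omega_j$ and all $s_a-\omega_i$ are non-negligible. By (2) for a pure child, so are all $Z_{\ell a}$.

*Step 2: a density bound.* Put $\zeta_{\ell a}=Z_{\ell a}/Z_{1a}$. Let $\xi$ list the $s_a$ and the $\zeta_{\ell a}$ with $\ell\ge2$. Condition on $\omega$ and on the impure rows of $B$, so that $\xi$ is a function of the pure loadings $b$. We claim that, for any set $J$ of $q=O(1)$ coordinates and any Borel set $\mathcal A$,

$$\mathbb P(E,\ \xi_J\in\mathcal A)\le\Lambda^{O(1)}\,\mathrm{vol}(\mathcal A). \tag{7}$$

Let $H(s)=\Sigma_L^{-1}-\sum_{i\text{ impure}}B_i^{\mathrm T}B_i/(s-\omega_i)$. The vector $v=(s_aI-\Omega)^{-1}B\zeta_{:,a}$ satisfies $\Sigma v=s_av$ exactly when $\Sigma_LB^{\mathrm T}v=\zeta_{:,a}$, that is, when

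$$\sum_{i\in\mathcal C(\ell)}\frac{b_i^2}{s_a-\omega_i}=\frac{(H(s_a)\zeta_{:,a})_\ell}{\zeta_{\ell a}}\qquad\text{for all }\ell. \tag{8}$$

Choose $k$ members of each cluster and hold the other loadings fixed. Given $\xi$, the equations (8) for $a=1,\dots,k$ form one linear system per cluster in the chosen $b_i^2$. Its matrix is the Cauchy matrix $[1/(s_a-\omega_i)]$. By Cauchy's determinant formula, this matrix has a bounded inverse on $E$.

Start at a point of $E$, perturb $\xi$ slightly, and solve (8). The resulting eigenpairs remain the leading ones because the spectrum is simple. Since $|b_i|\ge\frac12$, we obtain a local right inverse of $b\mapsto\xi$ with bounded derivative. The Jacobian of $\xi_J$ therefore has a non-negligible $q$-th singular value. By the Cauchy–Binet formula, it has a non-negligible $q\times q$ minor.

Fix one of the at most $m^q$ choices of minor, and freeze the other loadings. By (5), on $E$ each $\zeta_{\ell a}$ is a ratio of two entries of $\Sigma_LB^{\mathrm T}\mathrm{adj}(s_aI-\Sigma)e_1$, with nonzero denominator. Prescribing $\xi_J$ and imposing $\det(s_aI-\Sigma)=0$ gives $q+k$ polynomial equations of degree $O(m)$ in the $q$ loadings and $s_1,\dots,s_k$.

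A preimage in $E$ at which the minor is nonzero is a nondegenerate solution of this system. By Bézout's theorem there are at most $m^{O(1)}$ such solutions. The area formula, summed over the choices of minor, proves (7).

Consequently, any $O(1)$ variables taken from $\xi$, $\omega$ and the impure loadings have bounded values and a bounded joint density on $E$. Consider any family of $\Lambda^{O(1)}$ nonzero integer polynomials, each of degree $O(1)$ in $O(1)$ of these variables. By the Carbery–Wright bound, all of them are non-negligible on $E$, outside probability $\delta/4$.

*Step 3: the margins.* We apply this to the following determinants, of which there are $\Lambda^{O(1)}$:

- (a) $\Delta_T$, for $T$ in no cluster;
- (b) the top maximal minor of $[u_i,u_j,Su_j]$, for distinct $i,j\in\mathcal C(\ell)$;
- (c) the top maximal minor of $[u_i,Su_i,(z_\ell)_{\ell\in P}]$, for $|P|\le d$ with $P$ missing a parent of $i$.

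Substitute $U_{ia}=Z_{1a}\,B_i\zeta_{:,a}/(s_a-\omega_i)$. Each determinant becomes an integer polynomial of the above kind times a non-negligible factor. That factor is a product of pure loadings, entries $Z_{1a}$ and terms $1/(s_a-\omega_i)$.

It remains to check that the polynomials are nonzero. In each determinant, row $a$ evaluates a fixed list of functions at $(s_a,\zeta_{:,a})$. It suffices to show that these functions of $(s,\zeta)$ are linearly independent for generic parameters. They are homogeneous of equal degree in $\zeta$, so the normalization $\zeta_1=1$ is immaterial. Up to a common factor and column operations, the lists are

$$\text{(a) }\Big(\frac{s-\omega_i}{B_i\zeta}\Big)_{i\in T},\qquad \text{(b) }\frac1{s-\omega_i},\ \frac1{s-\omega_j},\ 1,\qquad \text{(c) }\frac{B_i\zeta}{s-\omega_i},\ B_i\zeta,\ (\zeta_\ell)_{\ell\in P}.$$

Independence is immediate in (b) and (c). In (a), one of the three linear forms is proportional to neither of the others, so its pole cannot cancel. The other two functions have different zeros in $s$.

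All the matrices have bounded entries, so a non-negligible maximal minor gives a non-negligible smallest singular value. Thus, for some $\gamma=\Lambda^{-O(1)}$, each population test statistic in Algorithm 1 is zero when it should be accepted and at least $\gamma$ otherwise. The regressions in step 2 of the algorithm also have smallest singular value at least $\gamma$.

*Step 4: sampling.* For Gaussian data, $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le2(\mathrm{tr}\,\Sigma)^2/N$. So $\|\widehat\Sigma-\Sigma\|\le\Lambda^{O(1)}N^{-1/2}$ outside probability $\delta/4$. On $E$, the Weyl and Davis–Kahan inequalities give a bound of the same form for the eigenpairs, up to column signs that affect no test. By Step 3, such a bound also holds for each $\tilde z_\ell$ and each test statistic.

Choose $c_1$ so that $\tau\le\gamma/2$, and then $c_2$ so that these errors are below $\tau$. Every test then has the correct outcome. □

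## References

[1] R. Silva, R. Scheines, C. Glymour, and P. Spirtes, "Learning measurement models for unobserved variables," in *Proc. UAI*, 2003, pp. 543–550.

[2] S. Zhang, Y. Chen, and I. Moustaki, "Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables," arXiv:2610.27873, 2026.

[3] E. Kummerfeld and J. Ramsey, "Causal clustering for 1-factor measurement models," in *Proc. KDD*, 2016, pp. 1655–1664.

[4] X. Bing, F. Bunea, and M. Wegkamp, "Detecting approximate replicate components of a high-dimensional random vector with latent structure," *Bernoulli*, vol. 29, 2023.

[5] S. Dong, A. Tenenhaus, L. Le Brusquet, and M. N. El Korso, "Learning measurement models via subspace identification and clustering," IEEE Xplore, document 11073322, 2025.

[6] A. R. Zhang, T. T. Cai, and Y. Wu, "Heteroskedastic PCA: Algorithm, optimality, and applications," *Ann. Statist.*, vol. 50, 2022.

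[7] Y. Zhou and Y. Chen, "Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA," *Ann. Statist.*, vol. 53, 2025.

[8] H. Ogasawara, "Oblique factors and components with independent clusters," *Psychometrika*, vol. 68, 2003.

[9] K. Hayashi and P. M. Bentler, "On the relations among regular, equal unique variances, and image factor analysis models," *Psychometrika*, vol. 65, 2000.

[10] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numer. Math.*, vol. 31, 1978.

[11] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," arXiv:2304.12075, 2023.

[12] L. Bary-Soroker, D. Garzoni, and S. Sodin, "Irreducibility of the characteristic polynomials of random tridiagonal matrices," arXiv:2502.17218, 2025.

[13] O. Lindblad and E. Guerrero, "Simple eigenvalues and non-vanishing eigenvectors of the Anderson model," arXiv:2512.00278, 2025.

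[14] J.-M. Combes, F. Germinet, and A. Klein, "Generalized eigenvalue-counting estimates for the Anderson model," *J. Stat. Phys.*, vol. 135, 2009.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.
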